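# Variance-Reduced Monte Carlo at the Rate of Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a density $e^{-f}$ on $\mathbb R^d$, where $f$ is a sum of $N$ smooth functions, is strongly convex, and has a Lipschitz Hessian. Let $\kappa$ be the condition number and $\lambda$ the normalized Lipschitz constant of the Hessian. We give a sampler that uses
$$\tilde O\big(N^{3/4}\sqrt\kappa+N(1+\lambda^{2/5}d^{2/5}+\lambda^{1/2}d^{1/4})\big)$$
component gradients from an arbitrary starting point, with polylogarithmic dependence on the accuracy in Wasserstein and total variation distance. For convex components the first term becomes $\sqrt{N\kappa}$, which we show is optimal. The condition number therefore appears only through the cost of minimizing $f$, and is not multiplied by any power of the dimension. A second sampler attains the cost of minimization, up to subpolynomial factors, whenever $\lambda\sqrt d=O(1)$.

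## 1 Introduction

A model fitted to $N$ observations poses two computational problems: finding the mode of the posterior, and drawing a sample from it. Variance reduction and acceleration have largely settled the first. The mode can be found with $\tilde O(N+\sqrt{N\kappa})$ component gradients if the components are convex [18], and with $\tilde O(N+N^{3/4}\sqrt\kappa)$ if they are not [1]. Neither bound involves the dimension.

The guarantees for sampling are weaker. Dubey et al. [10] brought SAGA and SVRG to Langevin Monte Carlo. Chatterji, Flammarion, Ma, Bartlett and Jordan [3] proved Wasserstein bounds for these methods when $f$ is smooth, strongly convex and Hessian Lipschitz. Their main theorem leads to a cost of at least $\kappa\sqrt{Nd}/\epsilon$ at accuracy $\epsilon$. Underdamped methods improved the dependence on $d$ and $\epsilon$ [16, 27]. Proximal methods made the dependence on $\epsilon$ polylogarithmic [17], and the best finite-sum bound of this kind that we know is $\tilde O(N+\kappa\sqrt{Nd})$ [4].

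Full-gradient samplers, which pay $N$ for each gradient, have also advanced. The number of gradients is $\tilde O(\kappa^{2/3}d^{1/3})$ by simulation of the underdamped diffusion, with a smaller power of $d$ under a third-derivative bound [7]. It is $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start [6, 26], and $\kappa(d\kappa/\epsilon)^{o(1)}$ by the methods of [12, 23]. None of these bounds reaches the joint dependence on $N$ and $\kappa$ that is available in optimization.

We show that the assumptions of [3] suffice to reach it. The earlier finite-sum samplers insert a stochastic gradient into the dynamics, and its variance limits the step size. We use stochastic gradients only inside optimization subproblems, where their error decays geometrically. These subproblems apply a preconditioner that is never formed. The Hessian Lipschitz condition then permits long steps, whose length does not depend polynomially on the smoothness of $f$.

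For example, suppose that $\lambda=O(1)$ and the components are convex. Our cost is $\tilde O(\sqrt{N\kappa}+Nd^{2/5})$, against $\tilde O(N+\kappa\sqrt{Nd})$ in [4]. It is optimal up to logarithms when $\kappa\ge Nd^{4/5}$ and $d\ge\sqrt{N\kappa}$.

### Main Contributions

Theorem 4.1 bounds the cost of sampling by the cost of optimization plus a number of passes over the data that depends polynomially only on $\lambda$ and $d$. It uses the assumptions and the gradient oracle of [3]. Theorem 4.2 removes the polynomial dependence on $d$ when $\lambda\sqrt d=O(1)$. Theorem 4.3 shows that the term $\sqrt{N\kappa}$ is necessary. Section 4 also identifies the regimes in which earlier bounds remain preferable.

## 2 Preliminaries

The target is $p^*\propto e^{-f}$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A query returns $\nabla f_i(x)$ for a chosen $i$ and $x$. We count queries and assume exact real arithmetic.

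**Assumptions on $f$.** These are the four assumptions of [3].

- **(A1)** $f=\sum_{i=1}^Nf_i$.
- **(A2)** Each $f_i$ is $C^2$ and has an $(M/N)$-Lipschitz gradient.
- **(A3)** $f$ is $m$-strongly convex.
- **(A4)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L|x-y|$ for all $x,y$.

Only the sum is required to satisfy (A4). Given a starting point $x_0$, put
$$\kappa=\frac Mm,\qquad \lambda=\frac{L}{m^{3/2}},\qquad \rho=\lambda\sqrt d,\qquad R=\frac{|\nabla f(x_0)|}{\sqrt m}.$$
Let $a_N=N^{1/2}$ if every $f_i$ is convex, and $a_N=N^{3/4}$ otherwise. In the algorithms and proofs we rescale $x$ so that $m=1$, $M=\kappa$ and $L=\lambda$.

**Distances and conventions.** We write $W_2$, $\mathrm{TV}$ and $\mathrm{KL}$ for the quadratic Wasserstein distance, total variation distance and relative entropy. A law $p$ is *$\epsilon$-accurate* if $\sqrt m\,W_2(p,p^*)\le\epsilon$ and $\mathrm{TV}(p,p^*)\le\epsilon$. Set
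$$\Lambda=Nd\kappa(2+\lambda)(2+R)/\epsilon,\qquad \ell=\lceil C_*\log\Lambda\rceil,$$
where $C_*$ is a sufficiently large constant. The letters $c,C$ denote universal positive constants that do not depend on $C_*$, and $\tilde O$ hides a fixed power of $\ell$. We write $\mathrm{poly}$ for a fixed power of $\ell\Lambda$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-c\ell}$.

**Underdamped Langevin diffusion.** For a potential $U$ and friction $\gamma>0$, the diffusion
$$dz_s=v_s\,ds,\qquad dv_s=-\nabla U(z_s)\,ds-\gamma v_s\,ds+\sqrt{2\gamma}\,dB_s\tag{1}$$
preserves $\Pi=\pi\otimes\mathcal N(0,I)$, where $\pi\propto e^{-U}$.

**Finite-sum optimization.** Apart from full gradients, we access the components only through the following result.

**Fact 2.1** ([1, 18]). *Let $F=\sum_{i=1}^NF_i$ be $m'$-strongly convex with $(M'/N)$-smooth components, and let $0<\theta<1/2$. From any $y_0$ one can compute $y$ with*
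$$\mathbb EF(y)-\min F\le\theta\,(F(y_0)-\min F).$$
*The expected number of component gradients is at most $N+a_N\sqrt{M'/m'}$ times a polylogarithmic function of $NM'/(m'\theta)$. Here $a_N$ is defined by the convexity of the $F_i$.*

## 3 Variance Reduction Techniques

### 3.1 Preconditioning by Finite-Sum Optimization

We first find a point $\bar x$ with $|\nabla f(\bar x)|\le1$, by repeating the algorithm of Fact 2.1 until this condition holds. The expected cost is $\tilde O(N+a_N\sqrt\kappa)$. Choose $h$ with
$$\ell(1+\sqrt\rho)\le 1/h\le\mathrm{poly},\tag{2}$$
and define
$$P=\nabla^2f(\bar x)+h^{-2}I,\qquad S=P^{-1/2},\qquad V(z)=f(\bar x+Sz),\qquad \gamma=h/2.$$

The shift $h^{-2}I$ has two effects. A product with $S$, and hence a gradient of $V$, costs $\tilde O(N+a_Nh\sqrt\kappa)$ queries. On the region that carries its mass, $V$ has Hessian between $\gamma^2I$ and $I$, so the diffusion mixes in time $\tilde O(1/h)$. If each unit of time takes polylogarithmically many gradients of $V$, the total cost is
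$$\tilde O\big(h^{-1}(N+a_Nh\sqrt\kappa)\big)=\tilde O\big(N/h+a_N\sqrt\kappa\big).\tag{3}$$
The second term does not depend on $h$. We can therefore decrease $h$ until the diffusion is easy to simulate, and pay for this only in the first term.

Preconditioning by the Hessian at the mode is a classical device, and [14] analyzes the cost of learning a preconditioner. Optimization subproblems also appear in implicit Langevin methods [15]. The computation of $P^{-1/2}$ from shifted linear systems follows [13].

### 3.2 Simulating One Window

The Hessian of $V$ is $\lambda h^3$-Lipschitz, so $V$ is nearly quadratic over a time window of length $t\le1$. Given the state $(z_0,v_0)$, let $g=\nabla V(z_0)$ and $A=\nabla^2V(z_0)$. As a proposal we use the local linearization [24]
$$dz_s=v_s\,ds,\qquad dv_s=-[g+A(z_s-z_0)]\,ds-\gamma v_s\,ds+\sqrt{2\gamma}\,dB_s.\tag{4}$$
The omitted force and its time derivative are
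$$e_s=\nabla V(z_s)-g-A(z_s-z_0),\qquad \dot e_s=(\nabla^2V(z_s)-A)v_s.$$
Define
$$w_s=-\frac{\langle\dot e_s,B_t-B_s\rangle}{\sqrt{2\gamma}}-\frac{|e_s|^2}{4\gamma},\qquad \tilde w_s=\max\{-1,\min\{1,w_s\}\}.\tag{5}$$

> **Algorithm 1: one window.** Input: $(z_0,v_0)$ and $t\le1$. Repeat at most $\ell$ times:
>
> 1. Draw the points $s_1,\dots,s_n$ of a Poisson process of rate 2 on $[0,t]$. If $n>\ell$, return $(z_0,v_0)$.
> 2. Sample $(z_s,v_s,B_s)$ from (4) at these times and at $t$.
> 3. With probability $\prod_j(1+\tilde w_{s_j})/2$, return $(z_t,v_t)$.
>
> If every trial is rejected, return $(z_0,v_0)$.

Rejection sampling on path space is due to Beskos and Roberts [2]. Clipped Poisson estimators are used for high-accuracy sampling in [5], and for the underdamped diffusion in [7], which is the closest predecessor of this step. We compute all Hessian products from gradient differences.

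### 3.3 The Sampler

> **Algorithm 2: preconditioned underdamped Langevin MC.**
>
> 1. Compute $\bar x$ and set $1/h=\ell^2\big(1+(\lambda d)^{2/5}+\sqrt\rho\big)$.
> 2. Draw $z\sim\mathcal N(0,I/(2\beta))$, where $\beta$ is the universal constant of Lemma A.2.
> 3. Run $7\ell$ epochs. In each, draw a fresh $v\sim\mathcal N(0,I)$ and an exponential time $\tau$ of mean $1/\gamma$. Then apply Algorithm 1 to $\lceil\tau\rceil$ consecutive windows of length $\tau/\lceil\tau\rceil$.
> 4. Draw $\xi\sim\mathcal N(0,I)$. Output the projection of $\bar x+Sz+e^{-\ell}\xi$ onto the ball of radius $\ell\sqrt d$ about $\bar x$.

## 4 Convergence Results

Theorem 4.1 of [3] concerns SAGA Langevin diffusion with batch size $n\ge9$ and step size $\delta<n/(8MN)$. After $T$ steps it gives
$$W_2(p^{(T)},p^*)\le5e^{-m\delta T/4}W_2(p^{(0)},p^*)+\frac{2\delta Ld}m+\frac{2\delta M^{3/2}\sqrt d}m+\frac{24\delta M\sqrt{dN}}{\sqrt m\,n}.$$
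The resulting cost is the first row of Table 1. Our main result is the following.

**Theorem 4.1.** *Let (A1)–(A4) hold and let $0<\epsilon<1/4$. The output of Algorithm 2 is $\epsilon$-accurate, and the expected number of component gradients is*
$$\tilde O\Big(a_N\sqrt\kappa+N\big(1+\lambda^{2/5}d^{2/5}+\lambda^{1/2}d^{1/4}\big)\Big).$$

The accuracy and the starting point enter only through logarithms. When $\lambda d=O(1)$, the whole bound equals the cost of optimization. The next theorem extends this conclusion to $\lambda\sqrt d=O(1)$, at the price of a subpolynomial factor. It combines our preconditioner with the sampler of Guo et al. [12], which builds on [23].

**Theorem 4.2.** *Let (A1)–(A4) hold, with $d\ge2$ and $0<\epsilon<1/4$. For every fixed $\nu>0$ there is an $\epsilon$-accurate sampler whose expected number of component gradients is*
$$\tilde O_\nu\Big(\big[a_N\sqrt\kappa\,(1+\rho)^{1/3}+N(1+\rho)^{2/3}\big]\,\big(d(1+\rho)/\epsilon\big)^\nu\Big).$$

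For convex components, the dependence on $\kappa$ cannot be improved, even when $L=0$. This follows from the Gaussian lower bound of Chewi et al. [9] by a direct-sum argument.

**Theorem 4.3.** *There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $\kappa\ge CN$ and $d\ge\sqrt{N\kappa}$. Suppose an algorithm has total variation error at most $\epsilon_0$ on every sum of convex quadratics that satisfies (A1)–(A3) and has minimizer $0$. Then it makes at least $c\sqrt{N\kappa}$ queries in expectation on some such sum.*

**Comparison of Methods.** Table 1 lists the number of component queries, without logarithmic factors. Each earlier bound is for the metric used in the cited paper.

| Method | Component queries |
|---|---|
| SAGA-LD [3] | $N\kappa+(\kappa\sqrt{Nd}+\kappa^{3/2}\sqrt d+\lambda d)/\epsilon$ |
| Proximal, with function values [17] | $N+\kappa(d+\sqrt{Nd})$ |
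| Proximal, stochastic gradients [4] | $N+\kappa\sqrt{Nd}$ |
| Diffusion simulation, without (A4) [7] | $N\kappa^{2/3}d^{1/3}$ |
| Reflected proximal, warm start [6, 26] | $N\sqrt\kappa\,d^{1/4}$ |
| Subpolynomial proximal [12] | $N\kappa(d\kappa/\epsilon)^{o(1)}$ |
| **Theorem 4.1** | $a_N\sqrt\kappa+N(1+\lambda^{2/5}d^{2/5}+\lambda^{1/2}d^{1/4})$ |
| **Theorem 4.2**, $\rho=O(1)$ | $(a_N\sqrt\kappa+N)(d/\epsilon)^{o(1)}$ |

*Table 1: Cost of one sample.*

Whenever $a_N\sqrt\kappa$ is the dominant term of Theorem 4.1, our bound is at most each earlier entry. For fixed $N$, $d$ and $\lambda$, this holds for all sufficiently large $\kappa$. In the tall-data setting with $m\asymp N$, $L=O(m)$ and $d\le N$, we have $\rho=O(1)$. Theorem 4.2 then gives the optimization rate for every $\kappa$, up to its subpolynomial factor.

The improvement depends on (A4). It is largest when $\lambda$ is small compared with $\kappa$, as for a stiff quadratic plus a moderate nonlinearity. If $\lambda d$ is large and $\kappa$ is small, or if $L$ is comparable to $M^{3/2}$, bounds that do not use (A4) can be smaller than ours.

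## 5 Conclusions

Under (A1)–(A4), the cost of ill-conditioning in finite-sum sampling is at most that of the best known optimization methods, up to logarithms. For convex components this cost is optimal. We do not know the best number of additional passes as a function of $\lambda$ and $d$. We have also not proved a sampling lower bound of order $N^{3/4}\sqrt\kappa$ for nonconvex components.

# Appendix

**Organization of the Appendix.** Appendix A treats the preconditioner. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3. Throughout, $m=1$ and we condition on $\bar x$.

## A The Preconditioner

**Lemma A.1.** *Let $h$ satisfy (2) and let $0<\theta<1/2$. For any vector $b$ one can compute $Sb$ with error at most $\theta|b|$ and failure probability at most $\theta$. The expected number of queries is at most*
$$(N+a_Nh\sqrt\kappa)\,(\ell+\log(1/\theta))^C.$$

*Proof.* Assume $|b|=1$ and write $H=\nabla^2f(\bar x)$.

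**Step 1: shifted systems.** For $\mu\ge h^{-2}$ and $\sigma>0$, consider
$$F(y)=f(\bar x+y)-\langle\nabla f(\bar x)+\sigma b,y\rangle+\tfrac\mu2|y|^2.$$
Divide the last two terms equally among the components. This preserves their convexity when they are convex. The condition number is $(\kappa+\mu)/(1+\mu)\le1+\kappa h^2$.

Since $\nabla F(0)=-\sigma b$, the minimizer $y^*$ satisfies $|y^*|\le\sigma$ and $F(0)-F(y^*)\le\sigma^2/2$. By (A4) and $\nabla F(y^*)=0$,
$$|y^*/\sigma-(H+\mu I)^{-1}b|\le\lambda\sigma/2.$$
Fact 2.1 with accuracy $\theta'$ returns $y$ with $\mathbb E|y-y^*|^2\le\theta'\sigma^2$. Given $\theta_1>0$, take $\sigma=\theta_1/(1+\lambda)$ and $\theta'=\theta_1^3/4$. By Markov's inequality, $y/\sigma$ is within $\theta_1$ of $(H+\mu I)^{-1}b$ with probability at least $1-\theta_1$.

**Step 2: the inverse square root.** For $p>0$,
$$p^{-1/2}=\frac2\pi\int_{\mathbb R}\frac{e^u}{p+e^{2u}}\,du,\qquad \frac{2e^u}{p+e^{2u}}=\frac{p^{-1/2}}{\cosh(u-\frac12\log p)}.$$
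The Fourier transform of $1/(\pi\cosh u)$ is $1/\cosh(\pi\omega/2)$. By Poisson summation, the trapezoidal rule with mesh $\Delta\le1$ has relative error $O(e^{-\pi^2/\Delta})$, uniformly in $p$.

The spectrum of $P$ lies in $[1,\mathrm{poly}]$. Take $\Delta=1/\log(C/\theta)$ and keep the nodes with $|u|\le\log(C/\theta)+\frac12\log\|P\|$. This expresses $Sb$, up to error $\theta/2$, as a combination of polylogarithmically many vectors $(P+e^{2u}I)^{-1}b$. The total weight is at most $\mathrm{poly}/\theta$. Apply Step 1 to each vector with $\theta_1=\theta^C/\mathrm{poly}$. ∎

Since $\nabla V(z)=S\nabla f(\bar x+Sz)$, two such products and one full gradient give $\nabla V(z)$ with error at most $\theta\,\mathrm{poly}\cdot(1+|z|)$.

The next lemma extends $V$ from a ball to a potential with global curvature bounds. It allows a small perturbation of $S$, which is needed in Appendix C. Put $r=\ell\sqrt d/h$.

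**Lemma A.2.** *Let $h$ satisfy (2), let $S'$ be symmetric with $\|S'-S\|\le e^{-\ell}$, and let $V'(z)=f(\bar x+S'z)$. There are a universal constant $\beta\ge1$ and a $C^2$ potential $U$ such that:*

1. *$U=V'$ on $\{|z|\le r\}$, $|\nabla U(0)|\le2h$, and $\gamma^2I\preceq\nabla^2U\preceq\beta I$ everywhere.*
2. *If $Z\sim\pi\propto e^{-U}$, the total variation distance between the law of $\bar x+S'Z$ and $p^*$ is negligible.*
3. *A gradient of $U$ requires one gradient of $f$ and two products with $S'$.*

*Proof.* **Step 1: local curvature.** The matrix $S'$ is invertible and $\|S'\|\le2h$. Let $|z|\le3r$ and $x=\bar x+S'z$. By (2),
$$\|\nabla^2f(x)-H\|\le6\lambda\ell\sqrt d\le h^{-2}.$$
Hence $P-2h^{-2}I\preceq\nabla^2f(x)\preceq P$. Average the lower bound with $\nabla^2f(x)\succeq I$, using weights $h^2/3$ and $1-h^2/3$. This gives $\nabla^2f(x)\succeq h^2P/3$.

The spectrum of $S\nabla^2f(x)S$ therefore lies in $[h^2/3,1]$. Replacing $S$ by $S'$ changes this matrix negligibly, so
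$$\gamma^2I\preceq\nabla^2V'(z)\preceq2I\qquad(|z|\le3r).\tag{6}$$

**Step 2: extension.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\psi(z)=\chi(|z|/r)z$. Then $|\psi|\le3r$, $\|D\psi\|\le C$ and $\|D^2\psi\|\le C/r$. Since $|\nabla V'|\le7r$ on the ball of radius $3r$, we have $\|\nabla^2(V'\circ\psi)\|\le C_1$ for a universal $C_1$.

Define $q$ by $q(0)=q'(0)=0$ and $q''(s)=\min\{1,(s-1)_+\}$. Set
$$U(z)=V'(\psi(z))+4(C_1+1)\,r^2q(|z|/r).$$
The function $r^2q(|z|/r)$ vanishes for $|z|\le r$. Its Hessian lies between $0$ and $I$, and is at least $I/4$ for $|z|\ge2r$. Together with (6), this proves items 1 and 3.

**Step 3: tails.** Let $G$ be either $U-U(0)$ or $V'-V'(0)$. On the sphere $|z|=r$,
$$G(z)\ge\gamma^2r^2/2-2hr\ge d\ell^2/10.$$
By convexity, $G(z)\ge d\ell^2|z|/(10r)$ outside this sphere. Thus
$$\int_{|z|>r}e^{-G}\le(Cr)^de^{-d\ell^2/20}.$$
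Also $G\le3$ on the unit ball, so $\int e^{-G}\ge e^{-3}d^{-d/2}$. Both normalized measures therefore have negligible mass outside the ball of radius $r$. Inside it their densities are proportional, which proves item 2. ∎

**Lemma A.3.** *Suppose $\mathrm{TV}(p,p^*)\le\epsilon^2/(16\ell^2d)$. Projecting a sample from $p$ onto the ball of radius $\ell\sqrt d$ about $\bar x$ gives an $\epsilon$-accurate law.*

*Proof.* The projections of $p$ and $p^*$ are within $2\ell\sqrt d\sqrt{\mathrm{TV}(p,p^*)}\le\epsilon/2$ in $W_2$. The minimizer of $f$ is within distance $1$ of $\bar x$. By concentration for strongly log-concave measures, projection changes $p^*$ negligibly in both distances. ∎

## B Proof of Theorem 4.1

In this section $h$ is as in Algorithm 2, and $U$ is given by Lemma A.2 with $S'=S$. We show that the exact diffusion mixes, that Algorithm 1 simulates one window, and that the simulation errors add without amplification.

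### B.1 Entropy Contraction

The following argument adapts the optimal-transport method of Lu [19]. Related results for randomized Hamiltonian Monte Carlo appear in [21, 22]. We include a proof of the form we need.

**Lemma B.1.** *Let $\mu$ have bounded density with respect to $\pi$. Run (1) from $\mu\otimes\mathcal N(0,I)$ for an independent exponential time $\tau$ of mean $1/\gamma$. The law $\mu^+$ of $z_\tau$ satisfies*
$$\mathrm{KL}(\mu^+\|\pi)\le\tfrac67\,\mathrm{KL}(\mu\|\pi).$$

*Proof.* Write $(z,v)=(z_\tau,v_\tau)$. Its law has bounded density with respect to $\Pi$, and so has all moments. Let $K=\mathrm{KL}(\mu^+\|\pi)$. Let $J(z)$ be the relative entropy of the conditional law of $v$ given $z$ with respect to $\mathcal N(0,I)$, and put $J=\mathbb EJ(z)$. By invariance of $\Pi$ and the chain rule,
$$K+J\le\mathrm{KL}(\mu\|\pi).\tag{7}$$

**Step 1: a test function.** Let $\varphi$ be smooth and convex, with bounded first and second derivatives. Put $u(z)=z-\nabla\varphi(z)$ and $F(z,v)=\langle v,u(z)\rangle$. The generator $\mathcal L$ of (1) gives
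$$\mathcal LF=|v|^2-v^\top\nabla^2\varphi\,v-\langle\nabla U,u\rangle-\gamma F.$$
The mean of $F$ at time zero vanishes. Dynkin's formula at the exponential time therefore gives $\mathbb E\mathcal LF=\gamma\mathbb EF$. In particular,
$$\mathbb E\langle\nabla U+2\gamma v,u\rangle+\mathbb E\,v^\top\nabla^2\varphi\,v\le\mathbb E|v|^2.\tag{8}$$

**Step 2: passage to the Brenier map.** Let $\nabla\varphi$ now be the Brenier map from $\mu^+$ to $\pi$, and let $Q=\nabla^2\varphi$ be its Alexandrov Hessian. We claim that (8) still holds.

For large $n$, the function $\varphi_n(z)=\inf_y\{\varphi(y)+n|z-y|\}$ is finite, convex and $n$-Lipschitz. Apply (8) to its mollifications. Their gradients converge boundedly almost everywhere, and their nonnegative Hessians converge almost everywhere to $\nabla^2\varphi_n$. Dominated convergence and Fatou's lemma give (8) for $\varphi_n$.

On $\{|\nabla\varphi|\le n\}$, the functions $\varphi_n$ and $\varphi$ agree, and so do their first two derivatives almost everywhere. Moreover $|\nabla\varphi_n|\le|\nabla\varphi|\in L^2(\mu^+)$. The same two theorems let us take $n\to\infty$.

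**Step 3: the entropy of the position.** The Monge–Ampère equation $\mu^+(z)=\pi(\nabla\varphi(z))\det Q(z)$ holds $\mu^+$-almost everywhere [20]. In particular $Q\succ0$. Strong convexity of $U$ gives
$$K=\mathbb E[U(z)-U(z-u)+\log\det Q]\le\mathbb E\big[\langle\nabla U,u\rangle-\tfrac{\gamma^2}2|u|^2+\log\det Q\big].$$
With $\bar v=\mathbb E[v\mid z]$, inequality (8) yields
$$K\le\mathbb E\big[|v|^2-v^\top Qv+\log\det Q\big]+\mathbb E\big[-2\gamma\langle\bar v,u\rangle-\tfrac{\gamma^2}2|u|^2\big].$$

The conditional law of $v$ has nonnegative relative entropy with respect to $\mathcal N(0,Q^{-1})$. Expanding this statement bounds the first expectation by $2J$. The same argument with $\mathcal N(\bar v,I)$ gives $|\bar v|^2\le2J(z)$. Completing the square bounds the second expectation by $2\mathbb E|\bar v|^2\le4J$. Thus $K\le6J$, and (7) finishes the proof. ∎

### B.2 Simulation Error Analysis

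Call a state $(z,v)$ *good* if
$$|z|\le r/2,\qquad |v|\le\ell\sqrt d,\qquad |\nabla U(z)|\le\ell\sqrt d.\tag{9}$$

**Lemma B.2.** *Algorithm 1 can be implemented with $\tilde O(N+a_Nh\sqrt\kappa)$ expected queries. From a good state, its output can be coupled with the exact time-$t$ transition of (1) so that their distance exceeds $e^{-\ell^2}$ with negligible probability.*

*Proof.* In Steps 1–3 we assume exact computations and define $e_s,\dot e_s,w_s$ using $U$ in place of $V$. Note that $\|A\|\le1$.

**Step 1: the likelihood ratio.** Let $\mathbb Q$ and $\mathbb P$ be the path laws of (4) and (1). Both drifts are globally Lipschitz. Regard $B$ as the function of the path determined by (4). Girsanov's theorem gives
$$\log\frac{d\mathbb P}{d\mathbb Q}=-\frac1{\sqrt{2\gamma}}\int_0^t\langle e_s,dB_s\rangle-\frac1{4\gamma}\int_0^t|e_s|^2\,ds.$$
The path $e_s$ is continuously differentiable and $e_0=0$. Integration by parts therefore shows that
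$$D:=\frac{d\mathbb P}{d\mathbb Q}=\exp\int_0^tw_s\,ds.$$

**Step 2: clipping is rare.** Under $\mathbb Q$, we have $\sup_{s\le t}|B_s|\le\ell\sqrt d$ except with probability $e^{-c\ell^2}$. On this event, Grönwall's inequality gives
$$|z_s-z_0|+|v_s|\le C\ell\sqrt d.$$
The path thus stays in the ball of radius $r$, where $\nabla^2U$ is $\lambda h^3$-Lipschitz. It follows that
$$|e_s|+|\dot e_s|\le b:=C\lambda h^3\ell^2d.$$
Our choice of $h$ gives $\lambda dh^{5/2}\le\ell^{-5}$, so $b/\sqrt\gamma\le C\ell^{-3}$.

Given the path up to time $s$, the variable $\langle\dot e_s,B_t-B_s\rangle$ is a centered Gaussian with variance at most $|\dot e_s|^2$. Hence $\mathbb Q(|w_s|>1)\le Ce^{-c\ell^2}$ for every $s$.

Under $\mathbb P$, the process $B'_s=B_s+(2\gamma)^{-1/2}\int_0^se_u\,du$ is a Brownian motion. The same argument applies to $B'$. On the corresponding event, replacing $B$ by $B'$ changes $w_s$ by at most $b^2/(2\gamma)$. Thus also $\mathbb P(|w_s|>1)\le Ce^{-c\ell^2}$.

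The global bounds $|e_s|\le2\beta|z_s-z_0|$ and $|\dot e_s|\le2\beta|v_s|$ show that $w_s$ has second moment at most $\mathrm{poly}$ under both laws. By Cauchy–Schwarz, $\int_0^t|w_s-\tilde w_s|\,ds$ has negligible mean under both.

**Step 3: rejection sampling.** Put $\tilde D=\exp\int_0^t\tilde w_s\,ds\in[e^{-1},e]$. Then
$$\mathbb E_{\mathbb Q}|D-\tilde D|\le e\,\mathbb E_{\mathbb Q}|\log(D/\tilde D)|+\mathbb E_{\mathbb P}|\log(D/\tilde D)|,$$
which is negligible by Step 2.

Ignore for a moment the two caps in Algorithm 1. Given the proposed path, the acceptance probability is
$$\exp\Big(2\int_0^t\Big(\frac{1+\tilde w_s}2-1\Big)ds\Big)=e^{-t}\tilde D\ge e^{-2}.$$
An accepted path has density $\tilde D/\mathbb E_{\mathbb Q}\tilde D$ with respect to $\mathbb Q$. Its law is therefore negligibly far from $\mathbb P$ in total variation. The probability that either cap is reached is negligible. So is the probability that any proposal leaves the ball on which $U=V$.

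**Step 4: implementation.** Write $Y_s=(z_s-z_0,v_s)$ and
$$\Xi_s=(0,\;v_0-sg+\sqrt{2\gamma}B_s),\qquad \mathcal A=\begin{pmatrix}0&I\\-A&-\gamma I\end{pmatrix}.$$
Let $\mathcal I$ denote integration from time zero. Equation (4) reads $Y=\Xi+\mathcal A\,\mathcal IY$, so
$$Y_s=\sum_{k\ge0}\mathcal A^k(\mathcal I^k\Xi)_s.$$
The $k$th term has norm at most $2^k\sup_s|\Xi_s|/k!$. The iterated integrals of $B$ at the required times are jointly Gaussian with explicit covariance, so they can be drawn without queries. We keep $O(\ell^2)$ terms and evaluate the sum by Horner's rule.

For the Hessian products here and in (5), we use
$$\Big|\frac{\nabla V(z+\sigma y)-\nabla V(z)}\sigma-\nabla^2V(z)y\Big|\le\tfrac12\lambda h^3\sigma|y|^2.$$
Take $\sigma=e^{-C\ell^2}$, and compute the gradients by Lemma A.1 with $\theta=\sigma^2$. When the Brownian paths obey the bound of Step 2, each error is amplified by at most $2^{O(\ell^2)}\mathrm{poly}$. For large enough $C$, all sampled states and acceptance probabilities are then accurate to within $e^{-\ell^2}$, except with negligible probability.

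Couple the exact and computed procedures by using the same Brownian paths, Poisson points and uniform variables. Their decisions agree except with negligible probability. The computed procedure uses $O(\ell^4)$ gradients of $V$ from any initial state, which gives the stated cost. ∎

**Lemma B.3.** *For $0<t\le1$, the time-$t$ laws of (1) started from two states at distance $\Delta$ are within $C\Delta/\sqrt{\gamma t^3}$ in total variation.*

*Proof.* Let $\zeta$ be the cubic curve for which $(\zeta_0,\dot\zeta_0)$ is the difference of the two states and $\zeta_t=\dot\zeta_t=0$. If $(z_s,v_s)$ solves (1) from the first state, then $(z_s+\zeta_s,v_s+\dot\zeta_s)$ starts at the second state and has the same endpoint. It solves (1) with the additional velocity drift
$$\ddot\zeta_s+\gamma\dot\zeta_s+\nabla U(z_s+\zeta_s)-\nabla U(z_s),$$
whose norm is at most $C\Delta/t^2$. Girsanov's theorem bounds the relative entropy by $C\Delta^2/(\gamma t^3)$. Pinsker's inequality completes the proof. ∎

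### B.3 Completing the Proof

**Step 1: the exact chain.** Consider Algorithm 2 with each window replaced by the exact transition of (1). Lemma A.2 gives
$$-16+\gamma^2|z|^2/4\le U(z)-U(0)\le\tfrac12+\beta|z|^2.$$
The initial density with respect to $\pi$ is therefore at most $e^{17}(4\beta/\gamma^2)^{d/2}\le e^{d\ell}$. By Lemma B.1, the relative entropy after $7\ell$ epochs is at most $d\ell e^{-\ell}$.

**Step 2: good states.** Except with negligible probability, all epoch lengths lie in $[e^{-\ell},\ell/\gamma]$. Condition on such lengths. There are then at most $\mathrm{poly}$ windows, each of length at least $e^{-\ell}$. By invariance, the exact state at the start of each window has density at most $e^{d\ell}$ with respect to $\Pi$.

Under $\Pi$, the inequalities (9) hold with their right sides halved, except with probability $e^{-cd\ell^2}$. For $z$ and $v$ this is concentration for strongly log-concave measures, since the minimizer of $U$ has norm at most $4/\gamma$. For the gradient, integrate the exponential form of
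$$U(z-y)\le U(z)-\langle y,\nabla U(z)\rangle+\beta|y|^2/2$$
to obtain $\mathbb E_\pi e^{\langle y,\nabla U\rangle}\le e^{\beta|y|^2/2}$, and take a union bound over a $1/2$-net of the sphere. The exact chain thus satisfies the halved inequalities at the start of every window, except with negligible probability.

**Step 3: coupling.** Start the exact and computed chains at the same point, and give them the same refreshed velocities. Suppose that they are within $e^{-\ell^2}$ at the start of a window and that the exact state satisfies the halved inequalities. Then the computed state is good.

By Lemma B.2, its successor is within $e^{-\ell^2}$ of an exact transition from the computed state. By Lemma B.3, that transition can be coupled to equal the successor of the exact chain. Both assertions fail with negligible probability. By induction, the final states are within $e^{-\ell^2}$, except with negligible probability.

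**Step 4: output and cost.** Compute the last product with $S$ to relative accuracy $e^{-\ell^2}$. After adding $e^{-\ell}\xi$, the exact and computed outputs are negligibly close in total variation. Smoothness of $f$ and convexity of relative entropy give
$$\mathrm{KL}\big(p^**\mathcal N(0,e^{-2\ell}I)\,\|\,p^*\big)\le\kappa de^{-2\ell}/2.$$
Together with Step 1 and Lemma A.2, this shows that the output before projection is negligibly far from $p^*$ in total variation. Lemma A.3 gives $\epsilon$-accuracy.

The expected number of windows is at most $7\ell(1+2/h)$. Lemma B.2 and the cost of finding $\bar x$ give the total (3). Substituting the value of $h$ proves the theorem. ∎

## C Proof of Theorem 4.2

We use two results from the literature.

- **[12, Theorem 1], for strongly convex potentials.** Let $d\ge2$, $U\in C^2$, $\alpha I\preceq\nabla^2U\preceq\beta I$ and $0<\epsilon<1/4$. For each $\nu>0$, one can sample from the density proportional to $e^{-U}$, with total variation error $\epsilon$, using at most
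$$C_\nu\frac\beta\alpha\Big(d+\frac\beta\alpha+\frac1\epsilon+\frac{|\nabla U(0)|^2}\beta\Big)^\nu$$
exact gradients of $U$.
- **[8, Theorem 3].** One step of the proximal sampler draws $y\sim\mathcal N(x,\eta I)$ and then draws $x$ from the density proportional to $e^{-f(x)-|x-y|^2/(2\eta)}$. If $f$ is 1-strongly convex, this step multiplies the relative entropy with respect to $p^*$ by at most $(1+\eta)^{-2}$.

In this section $C_*$ may depend on $\nu$.

**Step 1: an exact oracle from approximate products.** The first result requires exact gradients of one fixed potential, whereas Lemma A.1 is approximate. We remove this discrepancy by randomizing the preconditioner. Let
$$S'=S+e^{-2\ell}G,\qquad G=(X+X^\top)/\sqrt2,$$
where $X$ has independent standard Gaussian entries. Except with negligible probability, $\|S'-S\|\le e^{-\ell}$.

We answer adaptive requests for products with $S'$ while revealing $G$ only as needed. Maintain an orthonormal basis $q_1,\dots,q_k$ for the span of the earlier requests, together with the answers $S'q_j$. By linearity it suffices to handle a unit vector $q$ in the orthogonal complement. Let $E$ be the projection onto that complement.

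Symmetry determines $\langle S'q,q_j\rangle=\langle q,S'q_j\rangle$. Conditionally on the earlier answers, the compression of $G$ to the complement is again a Gaussian orthogonal ensemble. This follows by induction from rotational invariance and independence of the entries; compare [25]. The remaining part of the answer therefore has the conditional law
$$ES'q\sim\mathcal N\big(ESq,\;e^{-4\ell}(E+qq^\top)\big).$$

Draw from this law with $Sq$ replaced by the output of Lemma A.1 for $\theta=e^{-3\ell}$. This changes the conditional law by at most $2e^{-\ell}$ in total variation. We can thus simulate $\mathrm{poly}$ exact products with $S'$, with negligible total error. Each costs $\tilde O(N+a_Nh\sqrt\kappa)$ queries.

**Step 2: the case $\rho\le1$.** Take $h=1/(2\ell)$, which satisfies (2). The potential $U$ of Lemma A.2 then has condition number $O(\ell^2)$ and $|\nabla U(0)|\le1$. Run the sampler of [12] on $U$, answering its queries by item 3 of that lemma and Step 1. Map its output $Z$ to $\bar x+S'Z$. This achieves total variation error $\epsilon$ at expected cost
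$$\tilde O_\nu\big((N+a_N\sqrt\kappa)(d/\epsilon)^\nu\big).\tag{10}$$

**Step 3: general $\rho$.** Let $\eta=(1+\rho)^{-2/3}$. Run $k=\lceil\ell/\eta\rceil$ steps of the proximal sampler from $\mathcal N(\bar x,I/(2\kappa))$. The computation in Step 1 of Appendix B.3 bounds the initial density ratio by $e^{d\ell}$. The exact chain therefore ends with negligible relative entropy.

The density bound is preserved along this chain. Hence all its auxiliary points satisfy $|y-\bar x|\le2\ell\sqrt d$, except with negligible probability. If this inequality fails in the implementation, stop and output $\bar x$.

Each conditional potential $f(x)+|x-y|^2/(2\eta)$ satisfies (A1)–(A4), and has convex components if $f$ does. With starting point $\bar x$, its parameters obey
$$\kappa'\le1+\kappa\eta,\qquad \rho'\le\rho\eta^{3/2}\le1,\qquad R'\le\mathrm{poly}.$$
Sample from it by Step 2, with error $\epsilon^2/(32k\ell^2d)$ and exponent $\nu/2$. Summing the errors and applying Lemma A.3 gives an $\epsilon$-accurate output. By (10), the expected cost is
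$$\tilde O_\nu\big(\eta^{-1}(N+a_N\sqrt{\kappa\eta})\,(d(1+\rho)/\epsilon)^\nu\big),$$
which is the stated bound. ∎

## D Proof of Theorem 4.3

Let $W=XX^\top$, where $X$ is a $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries. We use the inverse-trace lower bound of [9]: there is a universal $\delta_0>0$ such that estimating $\operatorname{tr}W^{-1}$ within a factor of 2, with probability at least $1-\delta_0$, requires $\Omega(k)$ products with $W$.

**Step 1: the instance.** By the extreme-eigenvalue estimates of [11], there is a universal $b\in(0,1)$ such that, for all large $k$, the event
$$\mathcal E=\{(b/k^2)I\preceq W\preceq5I\}$$
has probability at least $1-\delta_0/4$. Take $k=\lfloor\sqrt{b\kappa/(5N)}\rfloor$, so that $Nk\le d$.

Choose $N$ disjoint blocks $x_{(1)},\dots,x_{(N)}$ of $k$ coordinates each. Draw $W_1,\dots,W_N$ independently from the law of $W$ given $\mathcal E$, and set
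$$f_i(x)=\frac{|x|^2}{2N}+\frac12x_{(i)}^\top\Big(\frac{k^2}bW_i-I\Big)x_{(i)}.$$
These components are convex and $(\kappa/N)$-smooth, and their sum is 1-strongly convex. Under $p^*$, block $i$ has law $\mathcal N(0,bW_i^{-1}/k^2)$.

**Step 2: the reduction.** Suppose a sampler makes at most $Q$ expected queries on every instance. Given an unknown $W$, place it in a uniformly random block $i$ and generate the other blocks as above. A query to $f_i$ takes one product with $W$, and other queries take none. Conditionally on $\mathcal E$, the index $i$ is independent of the instance. One run therefore uses at most $Q/N$ products in expectation.

Run the sampler $n=\lceil32/\delta_0\rceil$ times, stopping if more than $4nQ/(\delta_0N)$ products are requested. Estimate $\operatorname{tr}W^{-1}$ by the average of $k^2|x_{(i)}|^2/b$ over the outputs. For exact samples, Chebyshev's inequality shows that this estimate is within a factor of 2, except with probability $8/n\le\delta_0/4$.

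The complement of $\mathcal E$ and the stopping rule each contribute at most $\delta_0/4$ to the failure probability. With $\epsilon_0=\delta_0/(4n)$, so does the sampling error. The inverse-trace bound now gives $Q/N\ge ck$, and hence $Q\ge c\sqrt{N\kappa}$. ∎
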